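# Offline Regression Rates Carry Over to Regret in Sparse Linear MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study regret minimization in episodic linear MDPs with finitely many actions, where the number of features $d$ may far exceed the number of episodes $T$ and the transition model is sparse or $\ell_1$-bounded. We give a polynomial-time reduction to offline regression that preserves the statistical rate. For any $\beta\in[1/2,1)$, a regression method with squared prediction error of order $n^{-\beta}$ yields regret of order $T^{1-\beta/2}$. The method may be improper, and we assume no eigenvalue condition, reachability or exploratory policy.

With the Lasso, the reduction gives $\tilde O(T^{3/4})$ regret in polynomial time, with polylogarithmic dependence on $d$. A lower bound shows that this dependence on $T$ is minimax optimal for $\ell_1$-bounded linear MDPs. With fast-rate regression, the regret is $T^{1/2+\zeta}$ for every fixed $\zeta>0$, and for decision-tree block MDPs this takes quasi-polynomial time. The main ingredient is an exploration procedure that needs far fewer episodes than policy optimization at the same accuracy.

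## 1 Introduction

In online reinforcement learning (RL), the learner pays for every suboptimal episode, including those spent on exploration. We consider this problem when the transitions are linear in a long list of candidate features, few of which matter (Hao et al., 2021a,b). More generally, we only ask that the coefficients have bounded $\ell_1$-norm (Golowich et al., 2024a).

The supervised version has a classical answer. Under any covariate distribution, the Lasso attains squared prediction error of order $\sqrt{\log d/n}$ in polynomial time. In contextual bandits, a squared error $\mathcal E(n)$ converts into regret about $T\sqrt{\mathcal E(T)}$ (Simchi-Levi and Xu, 2022), which is $T^{3/4}$ for the Lasso.

To our knowledge, no such conversion was known for sparse MDPs. Algorithms with good regret either assume well-conditioned data or solve intractable optimistic planning problems. The polynomial-time algorithm of Golowich et al. (2024a) avoids both, but it guarantees only a polynomial sample complexity. We ask: *can a polynomial-time learner attain the regret that its regression rate suggests, and in particular the minimax regret of the $\ell_1$-bounded class?*

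### 1.1 Contributions

First, we answer this question affirmatively. Theorem 2 turns a regression oracle with error $\Gamma n^{-\beta}$ into a learner with regret $\sqrt\Gamma\,T^{1-\beta/2}$, up to a factor polynomial in the horizon, the number of actions, the norm bound and $\log(dT)$. With the Lasso this is $\tilde O(T^{3/4})$, which Theorem 3 matches.

Sharper sample complexity bounds would not give this result. Finding an $\epsilon$-optimal policy in this class takes order $\epsilon^{-4}$ episodes, so the explore-then-commit conversion stops at $T^{4/5}$.

Second, we show that exploration is cheaper than policy optimization. For any small fixed $\alpha$, Theorem 1 finds a data distribution $\nu$ under which every event $U$ satisfies
$$\max_\pi\mathbb P^\pi(U)\le C\,(\nu(U)+\xi)^{1-\alpha}.$$
With the Lasso this takes about $\xi^{-2-2\alpha}$ episodes. The saving lets the learner explore separately at every scale of the estimated action gap.

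Our bounds are sharp in $T$ only. The polynomial factor has a large degree, which we have not optimized.

### 1.2 Related work

**Sparse linear MDPs.** Hao et al. (2021a) introduced the model and analyzed Lasso fitted Q-iteration on well-conditioned batch data. They select features by regressing next-step features on current ones, which estimates the matrix mean embedding of Duan et al. (2020). We use the same regression, without an eigenvalue condition.

Online, Hao et al. (2021b) obtain $T^{2/3}$ regret when a well-conditioned policy is given. Kim et al. (2024) obtain $\sqrt T$ regret when the uniform policy satisfies a restricted eigenvalue condition.

The closest work is Golowich et al. (2024a), who learn a near-optimal policy in polynomial time by constructing an "emulator" of the transitions. We use their observation that looking two steps back turns an arbitrary nonnegative test function into a linear one.

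**Coverage and policy covers.** Xie et al. (2023) prove regret bounds under coverability using global optimism, for which no efficient implementation is known here. Amortila et al. (2024) study exploration objectives and pushforward coverability, which our model satisfies. Our device of killing trajectories in the analysis adapts the truncation arguments of Mhammedi et al. (2023) and Golowich et al. (2024a).

**Reductions to regression.** Our epochs follow the contextual bandit algorithms of Agarwal et al. (2014) and Simchi-Levi and Xu (2022). Our allocation across scales is an analogue of inverse gap weighting (Abe and Long, 1999; Foster and Rakhlin, 2020).

In MDPs, Qian et al. (2024) and Hu et al. (2026) reduce regret minimization to density estimation over a model class, and Foster et al. (2021) use regression in block MDPs with a gap. Regression alone is insufficient for general block and low-rank MDPs, under cryptographic assumptions (Golowich et al., 2024b; Rohatgi and Foster, 2025). Our reduction is consistent with this, because it also reads all $d$ features.

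## 2 Preliminaries

**Notations.** For a measure $\nu$ and a function $f$, write $\nu(f)=\sum_z\nu(z)f(z)$. If $\nu$ is a measure on state-action pairs, $\bar\nu$ is its state marginal. The projection onto an interval $I$ is $\Pi_I$. For $\lambda\ge0$, let $\chi_\lambda(y)=(|y|-\lambda)_+$. For $\lambda>0$,
$$\chi_\lambda(y)\le y^2/(4\lambda).\tag{1}$$

### 2.1 Problem definition

The MDP has a finite state space $\mathcal X$ of arbitrary size, a set $\mathcal A$ of $A$ actions, and horizon $H\ge3$ (shorter horizons can be padded). Write $z=(x,a)\in\mathcal Z=\mathcal X\times\mathcal A$. The initial distribution $P_0$ and the kernels $P_1,\dots,P_{H-1}$ are unknown, and $P_hV(z)=\sum_xP_h(x|z)V(x)$. The rewards $r_h:\mathcal Z\to[0,1/H]$ are known.

Policies may be randomized and history-dependent, so mixtures of policies are policies. Let $\mu_h^\pi$ be the law of $z_h$ under $\pi$. Put
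$$J(\pi)=\sum_h\mu^\pi_h(r_h),\qquad \mathrm{reg}(\pi)=\max_{\pi'}J(\pi')-J(\pi).$$
The regret $R_T$ is the sum of $\mathrm{reg}$ over the policies played in $T$ episodes.

**Action restrictions.** A restriction specifies nonempty sets $\mathcal A_h(x)\subseteq\mathcal A$. A policy is *allowed* if it uses only these actions, and $u$ denotes the policy that picks one of them uniformly. For a function $f$ at step $h$, let $f^u(x)$ and $f^{\max}(x)$ be the average and the maximum of $f(x,\cdot)$ over $\mathcal A_h(x)$.

### 2.2 Sparse linear MDPs and regression oracles

**Assumption 1 ($\ell_1$-bounded linear MDP).** The learner knows a map $\phi:\mathcal Z\to[-1,1]^d$ and a number $B\ge1$. There are unknown maps $\psi_h:\mathcal X\to\mathbb R^d$ such that
$$P_h(x|z)=\langle\phi(z),\psi_h(x)\rangle,\qquad\sum_x\|\psi_h(x)\|_1\le B.$$

The MDP is *$s$-sparse* if each $\psi_h$ has at most $s$ coordinates that are not identically zero. If each such coordinate has total absolute mass $O(1)$, then $B=O(s)$.

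Put $m_h(x)=\|\psi_h(x)\|_1$ and $g_w=\langle\phi,w\rangle$. We use two immediate consequences of the assumption:
$$P_h(x|z)\le m_h(x)\quad\text{and}\quad\sum_xm_h(x)\le B,\tag{2}$$
$$\text{for every }V:\mathcal X\to[0,1],\quad P_hV=g_w\ \text{ for some }w\text{ with }\|w\|_1\le B.\tag{3}$$

**Assumption 2 (Regression oracle).** There are known $\Gamma\ge1$ and $\beta\in[1/2,1)$ and an oracle with the following property. It receives $\delta'\in(0,1)$ and $n\le T$ i.i.d. pairs $(z,y)$. Here $z$ has an arbitrary law $\nu$, $y\in[0,1]$, and $\mathbb E[y|z]=P_hV(z)$ for some $h$ and some $V:\mathcal X\to[0,1]$. The oracle returns $\hat f:\mathcal Z\to[0,1]$ such that, with probability at least $1-\delta'$,
$$\nu\big((\hat f-P_hV)^2\big)\le\Gamma n^{-\beta}\log(e/\delta').$$

The predictor $\hat f$ need not be sparse or linear. An oracle with rate $1/n$ satisfies the assumption for every $\beta\in[1/2,1)$.

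Fix $\delta\in(0,1)$ and put
$$\iota=\log(8dT/\delta),\qquad L=1+\log_2T,\qquad\Lambda=2ABH\iota.$$
All oracle calls use $\delta'=\delta/(2dT)$, so their error bound is at most $\Gamma\iota n^{-\beta}$. The algorithms have a parameter $\alpha\in(0,1/5]$, and $\lesssim$ hides a factor $\Lambda^{c/\alpha^3}$ with $c$ an absolute constant.

We count arithmetic operations, and we treat linear and convex quadratic programs of polynomial size as solvable in polynomial time.

## 3 Exploration and Regret Minimization by Regression

Data are collected in *batches* of fresh i.i.d. episodes, each from one fixed policy. Algorithms 1 and 2 work under a fixed restriction and a resolution $\xi\in(0,1]$. Their parameters are
$$\gamma=\alpha^2,\quad \tau_0=\tfrac12(4A)^{-1/\gamma},\quad \tau=\tfrac17(16A^2)^{-1/\alpha},\quad M=\lfloor 2BHL/\tau_0\rfloor+1,$$
$$C_0=\frac{4AHM}{\tau_0},\quad C_1=\frac{600B^2H^3LC_0}{\tau},\quad C_2=8A^2C_1,\quad C=154A^2H^3MC_2,$$
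$$\kappa=\tfrac12\,\xi^\alpha(16A^2HC_1)^{-1/\alpha},\qquad n=\Big\lceil\Big(\frac{\Gamma\iota}{\kappa\xi}\Big)^{1/\beta}+\frac{8B^4\iota^2}{\tau^2\xi}\Big\rceil .$$
Only $\kappa$ and $n$ depend on $\xi$. Let $\mathcal P$ be the set of powers of two in $[\xi,1]$.

### 3.1 Exploration targets from the mean embedding

Let $\nu_h$ and $\nu_{h+1}$ be the current data distributions. We want to flag the pairs $z$ that lead to a region on which the data put mass at most $p$. The relevant object is the mean embedding
$$v^\star(z)=\big(P_h\phi_1^u(z),\dots,P_h\phi_d^u(z)\big).$$
The pair $z$ should be flagged when $\langle v^\star(z),w\rangle$ is large for some $w$ such that $g_w$ is small on the data.

Regression estimates each coordinate of $v^\star$ well on average. At a typical $z$, however, some of the $d$ coordinates may be badly wrong, and a maximum over $w$ would exploit them. We therefore move the estimate toward vectors that raise no flag. Multiplicative weights (Freund and Schapire, 1997) ensure that no single coordinate moves much on average.

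**Algorithm 1 (Exploration target).** *Input:* $h\le H-2$, $p\in\mathcal P$, and policies that generate $\nu_h$ and $\nu_{h+1}$.

1. Draw $n$ transitions $(z,x')$ with $z\sim\nu_h$. For each coordinate $k$, call the oracle with labels $(1+\phi^u_k(x'))/2$, and set $\tilde v_k=2\hat f-1$.
2. Draw $n$ pairs from $\nu_{h+1}$, with empirical law $\hat\nu$. Define
$$\mathcal W=\{w:\|w\|_1\le B,\ \hat\nu(\chi_{2\tau}(g_w))\le6p\},\qquad\Phi(v)=\Big(\max_{w\in\mathcal W}\langle v,w\rangle-5\tau\Big)_+ .$$
3. Put $\theta=\xi\tau/(32B^2p)$ and $\ell(y)=\chi_\tau(By)$. For a probability vector $q\in\mathbb R^d$, define (with a fixed tie-breaking rule)
$$\hat v^q(z)=\operatorname*{argmin}_{v\in[-1,1]^d}\Big\{\theta\Phi(v)+\sum_kq_k\,\ell(v_k-\tilde v_k(z))\Big\},\qquad G^q_k=\theta\Phi(\hat v^q)+\ell(\hat v^q_k-\tilde v_k).$$
4. Draw $z_1,\dots,z_n\sim\nu_h$. Let $q_1$ be uniform, and let $q_{l+1,k}\propto q_{l,k}\big(1+G_k^{q_l}(z_l)/(3B)\big)$.
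5. *Output:* $W(z)=\min\{1,\frac1n\sum_{l=1}^n\Phi(\hat v^{q_l}(z))\}$.

### 3.2 Policy covers by thresholded fitted Q-iteration

To reach a target, we run fitted Q-iteration and subtract $\kappa$ from every prediction. By (1), a mean squared error $\kappa\xi$ then costs only $\xi$, in place of $\sqrt{\kappa\xi}$. Thresholding ignores small values, and we compensate by restarting the greedy policy from the data distribution at every step.

Write $\pi\circ_tu$ for the policy that follows $\pi$ before step $t$ and follows $u$ from step $t$ on.

**Algorithm 2 (Policy cover).** *Input:* a restriction and $\xi$. Set $\pi_0=u$. For rounds $i=1,\dots,M$:

1. Define the data distributions
$$\nu_h=\nu^i_h=\frac1{ih}\sum_{j=0}^{i-1}\sum_{t=1}^h\mu_h^{\pi_j\circ_tu}.\tag{4}$$
2. For each $h\le H-2$ and $p\in\mathcal P$:
   - Let $Q_h=W$ be the output of Algorithm 1. Throughout, $V_t=Q_t^{\max}$.
   - For $t=h-1,\dots,1$, draw $n$ transitions $(z,x')$ with $z\sim\nu_t$. Call the oracle with labels $V_{t+1}(x')$ to get $\hat f_t$, and set $Q_t=(\hat f_t-\kappa)_+$.
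   - For each $t=0,\dots,h-1$, form a *candidate* policy. Through step $t$ it follows the mixture that generates $\nu_t$. At steps $t+1,\dots,h$ it is greedy for $Q$ among allowed actions. Afterwards it follows $u$.
3. Let $\pi_i$ be the uniform mixture of this round's candidates.

*Output:* the mixtures that generate $\nu^M_1,\dots,\nu^M_H$.

### 3.3 Multi-scale fitted Q-iteration

The learner keeps estimated action gaps $\Delta_h\ge0$. For each dyadic scale $\eta$, it covers the MDP restricted to actions of gap $O(H\eta)$. An episode at scale $\eta$ costs about $\eta$, and the number of such episodes is about proportional to $1/\eta$. Predictors from different scales are merged by nested clipping, in the spirit of Lepski (1991).

**Algorithm 3 (Multi-scale fitted Q-iteration).** Set
$$\alpha=\frac{1-\beta}{3-\beta},\qquad\epsilon_*=\sqrt\Gamma\,T^{-\beta/2},\qquad\epsilon=1,\qquad\Delta_h\equiv0.$$
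Stop as soon as $T$ episodes have been played. While $\epsilon>\epsilon_*$, run the following epoch.

1. Let $S=\lceil\log_2(40H/\epsilon)\rceil$ and $\eta_j=2^{-j}$. For $j=1,\dots,S$, define $\xi_j$ by
$$C(2\xi_j)^{1-\alpha}=\frac{\epsilon}{240HS\eta_j}.$$
Run Algorithm 2 with resolution $\xi_j$ and restriction $\mathcal A^j_h(x)=\{a:\Delta_h(x,a)\le120H\eta_j\}$. Call the resulting distributions $\nu_h^{(j)}$.
2. Set $\hat Q_H=r_H$, and write $\hat V_h=\max_{a\in\mathcal A}\hat Q_h(\cdot,a)$. For $h=H-1,\dots,1$:
   - For each $j$, draw $\lceil(\Gamma\iota/(\eta_j^2\xi_j))^{1/\beta}\rceil$ transitions from $\nu^{(j)}_h$. Call the oracle with labels $\hat V_{h+1}(x')$ to get $\hat f^j$.
   - Pointwise, set $\tilde f^0=0$ and $\tilde f^j=\Pi_{[\tilde f^{j-1}-\eta_{j-1},\,\tilde f^{j-1}+\eta_{j-1}]}\hat f^j$.
   - Set $\hat Q_h=r_h+\Pi_{[0,1-h/H]}\tilde f^S$.
3. Replace $\Delta_h$ by $\hat V_h-\hat Q_h$, and replace $\epsilon$ by $\epsilon/2$.

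In all remaining episodes, play actions with $\Delta_h=0$.

## 4 Performance Bounds

Assumptions 1 and 2 hold throughout Sections 4.1 and 4.2. All proofs are in the appendix.

Each batch has a *success event* of conditional probability at least $1-\delta/T$. A regression batch succeeds if all of its oracle calls, of which there are at most $d$, meet their error bound. The events for steps 2 and 4 of Algorithm 1 are given in Appendix A.1. Let $\mathcal E$ be the event that every completed batch succeeds. At most $T$ batches are completed, so $\mathbb P(\mathcal E)\ge1-\delta$.

### 4.1 Coverage bound of Algorithm 2

A single computable target dominates the route to every poorly covered region, and it is itself small on the data.

**Lemma 1 (Exploration targets).** Let $\xi\ge1/T$, and let $\nu$ be given by (4). On $\mathcal E$, the output of Algorithm 1 has the following properties.

(i) $\nu_h(W)\le544B^2p/\tau$.

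(ii) Let $g=P_{h+1}V$ with $V:\mathcal X\to[0,1]$ and $\nu_{h+1}(g)\le p$. Then there is a function $e\ge0$ with $\nu_h(e)\le18\xi$ such that $P_hg^u\le W+7\tau+e$ everywhere.

**Theorem 1 (Policy cover).** Let $\xi\in[1/T,1]$. Algorithm 2 plays only allowed policies. It uses $\lesssim1$ batches and $\lesssim(\Gamma\xi^{-1-\alpha})^{1/\beta}$ episodes. If it finishes, then on $\mathcal E$ every allowed policy $\pi$, step $h$ and function $f:\mathcal Z\to[0,1]$ satisfy
$$\mu^\pi_h(f)\le C\big(\nu^M_h(f)+\xi\big)^{1-\alpha},\qquad\text{where }C\lesssim1.$$

**Remark 1.** A bound on the $\chi^2$-divergence between $\mu_h^\pi$ and $\nu_h$ would give the exponent $1/2$. The accounting in Theorem 2 needs an exponent closer to one.

### 4.2 Regret bound of Algorithm 3

**Theorem 2 (Regret at the regression rate).** There is an absolute constant $c$ such that, with probability at least $1-\delta$, Algorithm 3 satisfies
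$$R_T\le\big(2ABH\log(8dT/\delta)\big)^{c/(1-\beta)^3}\,\sqrt\Gamma\;T^{1-\beta/2}.$$
Its running time, number of oracle calls and number of predictor evaluations are polynomial in $T,d,A,H$.

**Corollary 1 (Lasso).** Under Assumption 1 alone, there is an algorithm with running time $\mathrm{poly}(T,d,A,H)$ that, with probability at least $1-\delta$, has
$$R_T\le\mathrm{poly}\big(A,B,H,\log(dT/\delta)\big)\,T^{3/4}.$$

A *decision-tree block MDP* (Golowich et al., 2024a) has $\mathcal X=\{0,1\}^{n_0}$. Its kernel $P_h(\cdot|x,a)$ depends on $x$ only through the leaf reached in an unknown decision tree of depth $D$.

**Corollary 2 (Fast rates).** Fix $\zeta\in(0,1/4]$. The following hold with probability at least $1-\delta$. The degrees of the polynomials in the regret depend only on $\zeta$.

(i) In decision-tree block MDPs, regret $\mathrm{poly}(A,H,2^D,\log(n_0T/\delta))\,T^{1/2+\zeta}$ is attained in time $\mathrm{poly}(n_0^D,A,H,T)$.

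(ii) Suppose some polynomial-time method has squared prediction error $\mathrm{poly}(s,B,\log(dT))\log(e/\delta')/n$ for bounded $s$-sparse linear regression under every design. Then $s$-sparse MDPs satisfying Assumption 1 admit regret $\mathrm{poly}(s,A,B,H,\log(dT/\delta))\,T^{1/2+\zeta}$ in polynomial time.

### 4.3 Minimax lower bound

The next bound uses the standard construction with many independent contexts (Abe and Long, 1999; Foster and Rakhlin, 2020), written in a Hadamard basis.

**Theorem 3 (Minimax lower bound).** For every $T$ and every algorithm, there is an MDP satisfying Assumption 1 with $A=2$, $H=3$, $B=2$ and $d\le\sqrt T+1$ on which $\mathbb E[R_T]\ge T^{3/4}/136$.

**Remark 2.** By Corollary 1 and Theorem 3, the minimax exponent of the $\ell_1$-bounded class is $3/4$, and it is attained in polynomial time. The hard instances are not exactly sparse. For $s$-sparse MDPs with small $s$, regret of order $\sqrt T$ is statistically possible (Xie et al., 2023). We do not know whether the regression method assumed in Corollary 2(ii) exists.

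## 5 Conclusion

In sparse linear MDPs with finitely many actions, offline regression rates transfer to online regret in polynomial time, with no conditioning assumption. This determines the dependence on $T$ of efficient learning in the $\ell_1$-bounded class. It remains open to find the right dependence on $A$, $B$ and $H$, and to remove the factor $T^\zeta$ at the parametric rate.

---

# Appendix

- Appendix A proves Lemma 1 and Theorem 1.
- Appendix B proves Theorem 2 and its corollaries.
- Appendix C proves Theorem 3.
- Appendix D contains a concentration lemma.

## A Proofs for exploration

We first record three facts about the distributions (4). For $f,V\ge0$,
$$\nu_h(f)=\bar\nu_h(f^u),\qquad f^{\max}\le Af^u,\tag{5}$$
$$\nu_h(P_hV)\le2\bar\nu_{h+1}(V),\tag{6}$$
$$\sum_{j<i}\bar\mu_h^{\pi_j}\le HM\,\bar\nu_h^i,\qquad\nu^i_h\le M\nu^M_h.\tag{7}$$
Fact (5) holds because every component of $\nu_h$ acts uniformly at step $h$. For (6), every policy in the mixture for $\nu_h$ appears in the mixture for $\nu_{h+1}$ with at least half the weight. For the first part of (7), keep the terms with $t=h$. For the second, every component of $\nu_h^i$ is a component of $\nu_h^M$.

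### A.1 Proof of Lemma 1: exploration targets

**Step 1: Regression error.** On $\mathcal E$ we have $\nu_h((\tilde v_k-v_k^\star)^2)\le4\kappa\xi$ for every $k$. Since $\kappa\le\tau/B^2$, inequality (1) gives
$$\nu_h\big(\ell(v^\star_k-\tilde v_k)\big)\le\xi.\tag{8}$$

**Step 2: Uniform convergence with a margin.** We use the sampling argument of Schapire et al. (1998). Let
$$k_0=\lceil2B^2\tau^{-2}\log(2B/\xi)\rceil\le3B^3\iota/\tau^2 .$$
Given $w$ with $\|w\|_1\le B$, let $w'$ be the average of $k_0$ i.i.d. vectors with mean $w$, each equal to $0$ or to $\pm B$ times a standard basis vector. By Hoeffding's inequality, $\mathbb P(|g_{w'}(z)-g_w(z)|>\tau)\le\xi/B$ for every $z$. Both functions are bounded by $B$. Hence, pointwise and for all $\lambda\ge0$,
$$\chi_{\lambda+\tau}(g_w)\le\mathbb E_{w'}\chi_\lambda(g_{w'})+\xi,\qquad\mathbb E_{w'}\chi_{\lambda+\tau}(g_{w'})\le\chi_\lambda(g_w)+\xi.\tag{9}$$

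The vector $w'$ ranges over a fixed set of size at most $(2d+1)^{k_0}$. Apply Lemma 4 with $y=(k_0+1)\iota$, for which $2By/n\le\xi$. With probability at least $1-\delta/T$, every such $w'$ satisfies
$$\hat\nu(\chi_\tau(g_{w'}))\le2\nu_{h+1}(\chi_\tau(g_{w'}))+\xi,\qquad\nu_{h+1}(\chi_{3\tau}(g_{w'}))\le2\hat\nu(\chi_{3\tau}(g_{w'}))+\xi .$$
This is the success event of step 2 of the algorithm. Together with (9), it gives, for all $w$ with $\|w\|_1\le B$,
$$\hat\nu(\chi_{2\tau}(g_w))\le2\nu_{h+1}(|g_w|)+4\xi,\qquad\nu_{h+1}(\chi_{4\tau}(g_w))\le2\hat\nu(\chi_{2\tau}(g_w))+4\xi .$$
Since $\xi\le p$, for these $w$ we conclude that
$$\nu_{h+1}(|g_w|)\le p\ \Longrightarrow\ w\in\mathcal W\ \Longrightarrow\ \nu_{h+1}(\chi_{4\tau}(g_w))\le16p.\tag{10}$$

**Step 3: The true embedding is rarely flagged.** Let $U=\{x:\tau\bar\nu_{h+1}(x)<16p\,m_h(x)\}$. For $w\in\mathcal W$, put $Y=(\chi_{4\tau}(g_w))^u$, which takes values in $[0,B]$. By (5) and (10), $\bar\nu_{h+1}(Y)\le16p$. By (2),
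$$\langle v^\star(z),w\rangle=P_hg_w^u(z)\le4\tau+\sum_{x\notin U}m_h(x)Y(x)+BP_h(U|z)\le5\tau+BP_h(U|z).$$
The set $U$ does not depend on $w$, so $\Phi(v^\star(z))\le BP_h(U|z)$. By (6) and (2),
$$\nu_h(\Phi(v^\star))\le2B\bar\nu_{h+1}(U)\le32B^2p/\tau=\xi/\theta.$$
The vector $v^\star(z)$ is feasible in the program that defines $\hat v^q(z)$. With (8), this gives, for every $q$,
$$\nu_h\Big(\sum_kq_kG^q_k\Big)\le2\xi.\tag{11}$$

**Step 4: From a weighted average to every coordinate.** Write $G_{l,k}=G_k^{q_l}(z_l)\in[0,3B]$. On $[0,1]$ we have $\exp(y/2)\le1+y\le\exp(y)$. Comparing one unnormalized weight with the sum of all weights therefore gives, for every $k$,
$$\sum_lG_{l,k}\le2\sum_l\langle q_l,G_l\rangle+6B\log d .$$
Apply Lemma 4 with $y=\iota$ to the $d+1$ sequences $\langle q_l,G_l\rangle$ and $G_{l,k}$. With probability at least $1-\delta/T$, for all $k$,
$$\sum_l\langle q_l,G_l\rangle\le2\sum_l\nu_h(\langle q_l,G^{q_l}\rangle)+3B\iota,\qquad\sum_l\nu_h(G_k^{q_l})\le2\sum_lG_{l,k}+6B\iota.$$
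This is the success event of step 4 of the algorithm. Chaining these three inequalities with (11) gives
$$\frac1n\sum_l\nu_h(G^{q_l}_k)\le16\xi+\frac{30B\iota}n\le17\xi\quad\text{for every }k.\tag{12}$$
In particular $\nu_h(W)\le17\xi/\theta$, which is (i).

**Step 5: Domination.** Let $g$ be as in (ii). By (3) and (10), $g=g_w$ for some $w\in\mathcal W$. Use $B|y|\le\tau+\ell(y)$ twice. For every $q$,
$$P_hg^u=\langle\hat v^q,w\rangle+\langle v^\star-\hat v^q,w\rangle\le\Phi(\hat v^q)+7\tau+\sum_k\frac{|w_k|}B\big[\ell(\hat v_k^q-\tilde v_k)+\ell(v_k^\star-\tilde v_k)\big].$$
Average over $q=q_1,\dots,q_n$, and let $e$ be the average of the last sum. By (8) and (12), $\nu_h(e)\le18\xi$. Since $P_hg^u\le1$, the average of $\Phi$ may be truncated at one. This proves (ii). ∎

### A.2 A round that finds little new

The next lemma is deterministic. It holds for any sequence of allowed policies $\pi_0,\dots,\pi_M$.

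**Lemma 2.** If $\xi\ge1/T$, there is a round $i\in\{1,\dots,M\}$ such that, for all $h$ and $f:\mathcal Z\to[0,1]$,
$$\mu_h^{\pi_i}(f)\le C_0\big(\nu^i_h(f)+\xi\big)^{1-\gamma}.$$

*Proof.* **Step 1: Counting rounds.** For $h\ge2$ and $p\in\mathcal P$, put
$$N^i=\sum_{j<i}\bar\mu_h^{\pi_j},\qquad U^i=\{x:N^i(x)<p\,m_{h-1}(x)\},\qquad E^i=\{z:P_{h-1}(U^i|z)>\tau_0\}.$$
Call round $i$ *productive* for $(h,p)$ if $\mu^{\pi_i}_{h-1}(E^i)>p$.

In such a round, restrict $\mu_{h-1}^{\pi_i}$ to $E^i$ and scale it down to mass $p$. Let $\omega$ be the resulting measure on next states. Then $\omega\le\bar\mu_h^{\pi_i}$, $\omega\le p\,m_{h-1}$ and $\omega(U^i)\ge\tau_0p$. On $U^i$ we have $N^i+\omega\le2p\,m_{h-1}$. So the potential
$$\sum_x\min\{N^i(x),\,2p\,m_{h-1}(x)\}$$
grows by at least $\tau_0p$.

The potential is nondecreasing and at most $2pB$. Hence at most $2B/\tau_0$ rounds are productive for $(h,p)$. There are at most $HL$ pairs $(h,p)$, and $M>2BHL/\tau_0$. So some round $i$ is productive for no pair. Fix this round.

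**Step 2: Induction on $h$.** For $h=1$, (5) gives $\mu_1^{\pi_i}(f)\le A\nu_1(f)$, which suffices.

For $h\ge2$, put $\rho=\nu_h(f)+\xi$ and $y=AHM\rho/\tau_0$. If $y>1$, the claimed bound is at least one. Otherwise $\rho\le1$, and we pick $p\in\mathcal P\cap[y,2y]$.

By (5) and (7), $N^i(f^{\max})\le AHM\rho\le\tau_0p$. Outside $U^i$ we have $P_{h-1}(x|z)\le N^i(x)/p$. Therefore $P_{h-1}f^{\max}\le2\tau_0$ outside $E^i$. With $g=\min\{1,P_{h-1}f^{\max}/(2\tau_0)\}$, we get
$$\mu_h^{\pi_i}(f)\le p+2\tau_0\,\mu_{h-1}^{\pi_i}(g).$$
By (5) and (6), $\nu_{h-1}(g)+\xi\le2A\rho/(2\tau_0)$. The induction hypothesis bounds the second term by
$$2A(2\tau_0)^\gamma C_0\rho^{1-\gamma}=\tfrac12C_0\rho^{1-\gamma}.$$
The first term satisfies $p\le2y=\frac12C_0\rho\le\frac12C_0\rho^{1-\gamma}$. ∎

### A.3 Proof of Theorem 1: policy cover

Each round uses at most $2H^2L$ batches of size $n$. Also $M,C\lesssim1$ and $n\lesssim(\Gamma\xi^{-1-\alpha})^{1/\beta}$. This gives the stated counts. For the coverage bound, work on $\mathcal E$, fix the round $i$ of Lemma 2, and write $\nu=\nu^i$.

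A *flow* is a sequence $\mu_1,\dots,\mu_h$ of nonnegative measures on allowed pairs such that
$$\bar\mu_1\le P_0,\qquad\bar\mu_{t+1}\le\sum_z\mu_t(z)P_t(\cdot|z).$$
For $f\ge0$, a flow satisfies $\mu_1(f)\le P_0(f^{\max})$ and $\mu_{t+1}(f)\le\mu_t(P_tf^{\max})$.

**Step 1: Thresholded fitted Q-iteration.** Fix a target $W$ of round $i$, with indices $(h,p)$. For $t<h$, put $\varepsilon_t=\chi_\kappa(\hat f_t-P_tV_{t+1})\in[0,1]$. By (1), $\nu_t(\varepsilon_t)\le\xi$. The definition of $Q_t$ gives
$$Q_t\le P_tV_{t+1}+\varepsilon_t,\qquad P_tV_{t+1}\le Q_t+\min\{P_tV_{t+1},2\kappa\}+\varepsilon_t.\tag{13}$$
Iterating the second inequality shows that every flow satisfies
$$\mu_h(W)\le P_0(V_1)+\sum_{t=1}^{h-1}\mu_t\big(\min\{P_tV_{t+1},2\kappa\}+\varepsilon_t\big).\tag{14}$$

Let $\sigma$ be the candidate for $W$ with index $t$. For $t=0$, read $\nu_0(P_0V_1)$ as $P_0(V_1)$. Iterating the first inequality of (13) gives
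$$\nu_t(P_tV_{t+1})=\mu^\sigma_{t+1}(Q_{t+1})\le\mu_h^\sigma(W)+\sum_{t<t'<h}\mu^\sigma_{t'}(\varepsilon_{t'}).$$
There are at most $H^2L$ candidates, so $\mu^\sigma\le H^2L\,\mu^{\pi_i}$. By Lemma 2, Lemma 1(i) and $\xi\le p$, the right side is at most $H^2LC_0(545B^2/\tau+2H)p^{1-\gamma}$. Hence
$$\nu_t(P_tV_{t+1})+\xi\le C_1p^{1-\gamma}\qquad(0\le t<h).\tag{15}$$

**Step 2: Coverage up to errors at earlier steps.**

**Lemma 3.** For every $h$ and $f:\mathcal Z\to[0,1]$, there are functions $e_1,\dots,e_{h-1}\ge0$ with $\sum_t\nu_t(e_t)\le38A^2H\xi$ such that every flow satisfies
$$\mu_h(f)\le C_2\big(\nu_h(f)+\xi\big)^{1-\alpha}+\sum_{t<h}\mu_t(e_t).$$

*Proof.* We use induction on $h$. For $h\le2$, (5) and (6) give $\mu_h(f)\le2A^2\nu_h(f)$, so $e=0$ works.

Let $h\ge3$ and $\rho=\nu_h(f)+\xi$. If $\rho>1/2$, the claim again holds with $e=0$. Otherwise pick $p\in\mathcal P\cap[2\rho,4\rho]$. Put $g=P_{h-1}f^u$ and $F=P_{h-2}g^u$. By (5) and (6),
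$$\mu_h(f)\le A^2\mu_{h-2}(F),\qquad\nu_{h-1}(g)\le p,\qquad\nu_{h-2}(F)\le4\nu_h(f).$$

Let $W$ be the target with indices $(h-2,p)$, and let $V_t,\varepsilon_t$ be its functions from Step 1. Lemma 1(ii) gives $F\le W+\min\{F,7\tau\}+e$ with $\nu_{h-2}(e)\le18\xi$. Define
$$f_{h-2}=\min\Big\{1,\frac F{7\tau}\Big\},\qquad f_t=\min\Big\{1,\frac{P_tV_{t+1}}{2\kappa}\Big\}\quad(1\le t<h-2).$$
By (14),
$$\mu_h(f)\le A^2P_0(V_1)+7\tau A^2\mu_{h-2}(f_{h-2})+2\kappa A^2\sum_{t<h-2}\mu_t(f_t)+A^2\Big[\mu_{h-2}(e)+\sum_{t<h-2}\mu_t(\varepsilon_t)\Big].$$
Apply the induction hypothesis to every $f_t$. The three leading contributions are bounded as follows.

- By (15) and $\gamma\le\alpha$, the first term is at most $4A^2C_1\rho^{1-\alpha}=\frac12C_2\rho^{1-\alpha}$.
- We have $\nu_{h-2}(f_{h-2})+\xi\le4\rho/(7\tau)$. So the second term contributes at most $4A^2(7\tau)^\alpha C_2\rho^{1-\alpha}=\frac14C_2\rho^{1-\alpha}$.
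- By (15) and $\xi\le p\le4\rho$, we have $\nu_t(f_t)+\xi\le4C_1\xi^{-\gamma}\rho/(2\kappa)$. So the third term contributes at most $4A^2HC_1\xi^{-\gamma}(2\kappa)^\alpha C_2\rho^{1-\alpha}=\frac14C_2\rho^{1-\alpha}$.

These add up to $C_2\rho^{1-\alpha}$. Collect all remaining functions into $e_1,\dots,e_{h-1}$. They do not depend on the flow.

The bracket contributes $\nu$-mass at most $A^2(18+H)\xi\le19A^2H\xi$. The errors inherited from the induction carry total weight at most $7\tau A^2+2\kappa A^2H\le1/2$, so they contribute at most $19A^2H\xi$. ∎

**Step 3: Removing the errors.** Fix a step $h_0$, a function $f$ and an allowed policy $\pi$. We define functions $g_t:\mathcal Z\to[0,1]$ backward, starting from $g_{h_0}=f$. Once $g_h$ is defined, let $e^{(h)}_t$ for $t<h$ be its errors from Lemma 3. For $t<h_0$, set
$$\bar e_t=\sum_{h=t+1}^{h_0}e_t^{(h)},\qquad g_t=\min\{1,2\bar e_t\}.$$
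Then, for $t<h_0$,
$$\nu_t(g_t)\le76A^2H^2\xi,\qquad(1-g_t)\,\bar e_t\le g_t/2.$$

Run $\pi$, and after each pair $z_t$ kill the trajectory with probability $g_t(z_t)$. Let $\mu_t'$ be the sub-probability law of $z_t$ on trajectories not killed before step $t$. Put $\mu_t=(1-g_t)\mu_t'$. The probability of being killed at step $t$ is $K_t=\mu'_t(g_t)$.

For each $h\le h_0$, the sequence $\mu_1,\dots,\mu_{h-1},\mu_h'$ is a flow. Apply Lemma 3 to $g_h$ with this flow, and sum over $h$:
$$\sum_{h\le h_0}K_h\le HC_2\big(\nu_{h_0}(f)+77A^2H^2\xi\big)^{1-\alpha}+\sum_{t<h_0}\mu_t'\big((1-g_t)\bar e_t\big).$$
The last sum is at most $\frac12\sum_tK_t$, so it can be absorbed on the left.

Finally, $\mu^\pi_{h_0}(f)$ is at most $K_{h_0}$ plus the probability of being killed earlier. With (7),
$$\mu_{h_0}^\pi(f)\le2HC_2\big(\nu_{h_0}(f)+77A^2H^2\xi\big)^{1-\alpha}\le C\big(\nu^M_{h_0}(f)+\xi\big)^{1-\alpha}.\qquad∎$$

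## B Proofs for regret minimization

### B.1 Proof of Theorem 2: regret at the regression rate

Work on $\mathcal E$. Put $\widehat{\mathrm{reg}}(\pi)=\sum_h\mu_h^\pi(\Delta_h)$. We show that the algorithm maintains the invariant
$$|\widehat{\mathrm{reg}}(\pi)-\mathrm{reg}(\pi)|\le\epsilon+\tfrac12\mathrm{reg}(\pi)\quad\text{for every policy }\pi.\tag{16}$$
It holds initially because $\mathrm{reg}\le1$. In Steps 1–3 we consider a completed epoch that starts with (16).

Note that $\epsilon/(80H)<\eta_S\le\epsilon/(40H)$, so $\xi_j<1$ for all $j$. Every batch at scale $j$ has size at least $1/\xi_j$. Hence $\xi_j\ge1/T$ in a completed epoch, and Theorem 1 applies.

**Step 1: Nested clipping.** Fix $h$ and a pair $z$, and let $f=P_h\hat V_{h+1}$. Call scale $j$ *wrong* at $z$ if $|\hat f^j(z)-f(z)|>\eta_j$.

We have $|\tilde f^0-f|\le\eta_0=1$. Projecting onto an interval that contains $f(z)$ cannot increase the error. So by induction $|\tilde f^j-f|(z)\le\eta_j$ as long as no scale up to $j$ is wrong.

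If $j$ is the first wrong scale, the updates from $j$ on move the estimate by at most $\sum_{l\ge j}\eta_{l-1}\le4\eta_j$. The final error is then at most $6\eta_j$. The last projection only helps, since $f\in[0,1-h/H]$. Thus
$$\mathrm{err}_h(z):=|\hat Q_h-r_h-P_h\hat V_{h+1}|(z)\le\eta_S+6\max\{\eta_j:j\text{ is wrong at }z\},$$
where an empty maximum is zero.

**Step 2: Error under an arbitrary policy.** If a trajectory uses an action outside restriction $j$, then $6\eta_j\le\sum_t\Delta_t(z_t)/(20H)$. So on every trajectory,
$$\mathrm{err}_h(z_h)\le\eta_S+\frac{\sum_t\Delta_t(z_t)}{20H}+6\sum_j\eta_j\,\mathbf 1\{j\text{ is wrong at }z_h\text{ and the trajectory obeys restriction }j\}.$$

By Markov's inequality, the set on which $j$ is wrong has $\nu_h^{(j)}$-mass at most $\xi_j$. Given $\pi$, consider the policy that copies $\pi$ until it would first violate restriction $j$, and follows $u$ from then on. This policy is allowed. By Theorem 1, the $j$th indicator therefore has expectation at most $C(2\xi_j)^{1-\alpha}$ under $\pi$. By the choice of $\xi_j$, the last sum has expectation at most $\epsilon/(40H)$.

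Summing over $h$ and then using (16),
$$\sum_{h<H}\mu_h^\pi(\mathrm{err}_h)\le\frac{\epsilon+\widehat{\mathrm{reg}}(\pi)}{20}\le\frac{\epsilon+\mathrm{reg}(\pi)}{10}.\tag{17}$$

**Step 3: The invariant is preserved.** Let $\widehat{\mathrm{reg}}'$ be defined by the new gaps, and put $b=P_0(\hat V_1)-\max_\pi J(\pi)$. Telescoping $\hat V_h(x_h)$ along a trajectory of $\pi$ and using (17) gives
$$|b+\mathrm{reg}(\pi)-\widehat{\mathrm{reg}}'(\pi)|\le\frac{\epsilon+\mathrm{reg}(\pi)}{10}.$$
An optimal $\pi$ gives $b\ge-\epsilon/10$. The greedy policy for $\hat Q$ has $\widehat{\mathrm{reg}}'=0$ and gives $b\le\epsilon/10$. Hence $|\widehat{\mathrm{reg}}'-\mathrm{reg}|\le\epsilon/5+\mathrm{reg}/10$. This implies (16) with $\epsilon/2$.

**Step 4: Summing the regret.** Consider any epoch, completed or not. A policy played at scale $j$ has $\widehat{\mathrm{reg}}\le120H^2\eta_j$. By (16), it has
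$$\mathrm{reg}\le2\,\widehat{\mathrm{reg}}+2\epsilon\le400H^2\eta_j.$$

The number of episodes at scale $j$ is $\lesssim(\Gamma\eta_j^{-2}\xi_j^{-1-\alpha})^{1/\beta}$. If $\xi_j\ge1/T$, this follows from Theorem 1 and the batch sizes in Algorithm 3. Otherwise the bound exceeds $T$ and holds trivially.

Since $\epsilon>\epsilon_*\ge1/T$, we have $S\lesssim1$ and $\xi_j^{-1}\lesssim(\eta_j/\epsilon)^{1/(1-\alpha)}$. Our choice of $\alpha$ satisfies $\frac{1+\alpha}{1-\alpha}=2-\beta$. The regret at scale $j$ is therefore
$$\lesssim\eta_j\Big(\Gamma\eta_j^{-2}(\eta_j/\epsilon)^{2-\beta}\Big)^{1/\beta}=\Gamma^{1/\beta}\epsilon^{1-2/\beta}.$$
Summing over the scales, and geometrically over the epochs, gives $\lesssim\Gamma^{1/\beta}\epsilon_*^{1-2/\beta}=T\epsilon_*$.

The final policy has $\widehat{\mathrm{reg}}=0$, so (16) gives $\mathrm{reg}\le2\epsilon_*$. Altogether $R_T\lesssim T\epsilon_*=\sqrt\Gamma\,T^{1-\beta/2}$. The stated factor follows from $\alpha\ge(1-\beta)/3$.

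**Step 5: Running time.** Every completed batch has size at most $T$, and there are at most $T$ batches.

The set $\mathcal W$ is the projection of a polyhedron with $O(n+d)$ variables and constraints. By linear programming duality, computing $\hat v^q(z)$ is a linear program of polynomial size. One evaluation of a target solves $n$ such programs.

Every other $Q$-function, and every restriction, is evaluated directly from stored predictors and the known rewards. A mixture policy is executed by sampling its chain of earlier policies at the start of the episode. This chain has at most one link per earlier round. All costs are therefore polynomial in $T,d,A,H$. ∎

### B.2 Proofs of Corollaries 1 and 2

**Corollary 1.** Let $\hat w$ minimize the empirical squared loss over $\|w\|_1\le B$, and return $\Pi_{[0,1]}g_{\hat w}$. By Hoeffding's inequality, with probability at least $1-\delta'$, every entry of $\mathbb E[\phi\phi^\top]$ and $\mathbb E[y\phi]$ is within $\lambda=\sqrt{2\log(4d^2/\delta')/n}$ of its empirical version.

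Up to a constant independent of $w$, the empirical and population losses then differ by at most $3B^2\lambda$ on the ball. By (3), the regression function lies in the ball, so the prediction error is at most $6B^2\lambda$. Assumption 2 thus holds with $\beta=1/2$ and $\Gamma=O(B^2\sqrt{\log(2d)})$. ∎

**Corollary 2.** Take $\beta=1-2\zeta$. Part (ii) is then immediate from Theorem 2.

For part (i), use one indicator feature for each pair consisting of an action and a conjunction of at most $D$ literals. Then $d\le A(2n_0+1)^D$. For the pairs whose conjunction is a leaf of the true tree, let the corresponding coordinate of $\psi_h$ be the next-state law. Set all other coordinates to zero. Assumption 1 holds with $B=A2^D$.

Let $\mathcal F$ consist of the functions that, for each action, are trees of depth at most $D$ with leaf values in $\{0,1/n,\dots,1\}$. Then $\log|\mathcal F|=O(A2^D\log(2n_0T))$. Some member of $\mathcal F$ is uniformly within $1/n$ of the regression function $f^\star$.

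The excess loss $X_f=(f(z)-y)^2-(f^\star(z)-y)^2$ satisfies $|X_f|\le1$ and $\mathbb EX_f^2\le4\mathbb EX_f$. By Bernstein's inequality, with probability at least $1-\delta'$, all $f\in\mathcal F$ satisfy
$$\mathbb EX_f\le2\hat{\mathbb E}X_f+O\big(\log(|\mathcal F|/\delta')/n\big).$$
The least-squares fit has $\hat{\mathbb E}X_f\le2/n$. So it satisfies Assumption 2 with $\Gamma=O(A2^D\log(2n_0T))$.

The fit is computed by dynamic programming over conjunctions, as in Mehta and Raghavan (2002). The best subtree below a conjunction is either a single leaf, or a split on one variable followed by the best subtrees below the two extended conjunctions. This takes time $\mathrm{poly}(d,n_0,n)$. ∎

## C Proof of Theorem 3: minimax lower bound

**Step 1: Construction.** Let $k$ be the power of two in $(\sqrt T/2,\sqrt T]$. Let $\mathsf h_1,\dots,\mathsf h_k\in\{\pm1\}^k$ be the rows of a Hadamard matrix, and put $\varepsilon=\frac18\sqrt{k/T}$.

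The states are $1,\dots,k,+,-$, and the actions are $0$ and $1$. The initial state is uniform on $\{1,\dots,k\}$. Let $\phi(i,1)=(1,\mathsf h_i)$, and let $\phi=(1,0)$ at all other pairs. For $\sigma\in\{\pm1\}^k$, put
$$w_\sigma=\frac\varepsilon k\sum_i\sigma_i\mathsf h_i,\qquad\psi_1(\pm)=(\tfrac12,\pm w_\sigma),\qquad\psi_2(-)=(1,0),$$
with $\psi$ zero elsewhere. Then $P_1(+|i,1)=\frac12+\varepsilon\sigma_i$ and $P_1(+|i,0)=\frac12$.

Since $\|w_\sigma\|_1\le\sqrt k\,\|w_\sigma\|_2=\varepsilon\sqrt k\le1/8$, Assumption 1 holds with $B=2$. The only nonzero reward is $r_2(+,\cdot)=1/3$. Thus the wrong action at an initial state costs $\varepsilon/3$.

**Step 2: Testing.** Flipping $\sigma_i$ changes only the transition from $(i,1)$, which is used at most $T/k$ times in expectation. The KL divergence between the two laws of the history is therefore at most $32\varepsilon^2T/k=1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$.

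The two instances have opposite optimal actions at $i$. So in every episode, the probabilities that the learner's policy errs at $i$ sum to at least $1/2$ over the two instances. Averaged over $\sigma$ and $i$, each episode has expected regret at least $\varepsilon/12$. Hence some $\sigma$ has
$$\mathbb E[R_T]\ge\frac{T\varepsilon}{12}=\frac{\sqrt{kT}}{96}\ge\frac{T^{3/4}}{136}.\qquad∎$$

The same argument applies to a policy output after $T$ episodes. This gives the $\epsilon^{-4}$ lower bound quoted in Section 1.1.

## D Supporting lemma

**Lemma 4 (Multiplicative Chernoff bound).** Let $X_1,\dots,X_n\in[0,b]$ be adapted to a filtration, and let $\bar X_l$ be the conditional mean of $X_l$ given the past. For $y>0$, each of the following holds with probability at least $1-\exp(-y)$:
$$\sum_lX_l\le2\sum_l\bar X_l+by,\qquad\sum_l\bar X_l\le2\sum_lX_l+2by.$$

*Proof.* On $[0,1]$ we have $\exp(x)\le1+2x$ and $\exp(-x)\le1-x/2$. Hence $\exp(\sum_l(X_l-2\bar X_l)/b)$ and $\exp(\sum_l(\bar X_l/2-X_l)/b)$ have expectation at most one. Apply Markov's inequality. ∎
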